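# THE BASIN OF ATTRACTION OF THE RAYLEIGH GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

### Abstract

The Rayleigh gradient algorithm of Mahony, Helmke and Moore seeks a maximal $p$-dimensional eigenspace of a symmetric matrix $N$, using a state-dependent time-step. Its basin of attraction is determined when that time-step is multiplied by a random factor arbitrarily close to one. For every $N$ and every initial condition, the algorithm almost surely attains the best limiting value that any choice of time-steps could give. When the eigenvalues are distinct, this value is computed from the Lie algebra generated by $N$ and the initial projection. Without the random factor, almost every initial condition is shown to succeed once $N$ is suitably shifted.

## 1. Introduction

Let $N=N^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal, and let $1\le p<n$. The orthonormal bases of the maximal $p$-eigenspaces of $N$ are the maximisers of $R_N(X)=\operatorname{tr}(X^\top NX)$ on the Stiefel manifold $\mathrm{St}(p,n)$. To find them, Mahony, Helmke and Moore [12] introduced the recursion
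$$X_{k+1}=e^{-\alpha_k[P_k,N]}X_k,\qquad P_k=X_kX_k^\top, \tag{1}$$
with time-step $\alpha_k=a(P_k)$, where, in the Frobenius norm,
$$a(P)=\frac{\|[P,N]\|^2}{2\sqrt p\,\|N[P,N]^2\|}. \tag{2}$$
(The square in the denominator belongs on the bracket, as the derivation of [12, (13)] requires.) Their main result [12, Theorem 3.2] is that $X_k$ approaches a critical level set and that the non-maximal critical sets are unstable. It does not say which initial conditions succeed. Remark 3.3 of [12] raises this question and conjectures that only critical points fail. The conjecture cannot hold literally, since an eigenvector orthogonal to the columns of $X_0$ stays orthogonal to those of every $X_k$.

Several parts of the picture are known. Yan *et al.* [21] gave a global analysis of the underlying continuous-time system, Oja's flow. Convergence of ascent methods to a single point, at a linear rate, follows from the work of Absil *et al.* [1] and Liu *et al.* [11]. Alimisis and Vandereycken [2] obtain explicit rates for (1) with short steps, when the initial geodesic distance to the solution is below $\pi/2$. Wang *et al.* [20] treat a related iteration when the largest principal angle is bounded away from $\pi/2$.

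Avoidance of saddles from almost every initial condition is known for constant steps [10, 13], for vanishing steps [14, 17], and for an Armijo rule modified to become eventually constant [13]. As Muşat and Boumal [13] explain, steps that keep depending on the iterate fall outside the usual arguments. The rule (2) is of this kind, and is in general discontinuous at the critical points. Stochastic results of Pemantle's type [15] need noise that excites the unstable directions uniformly, which a perturbation of the time-step does not provide.

In this paper the step (2) is multiplied by an independent uniform factor in $[1-\eta,1]$, where $\eta>0$ is arbitrarily small. For every $N$ and **every** $X_0$, we show that $R_N(X_k)$ almost surely tends to the supremum of $R_N$ over all points reachable from $X_0$ with arbitrary real time-steps (Theorem 3.6). The algorithm therefore succeeds with probability one unless no choice of time-steps can succeed. For distinct eigenvalues, with no further genericity assumption, the limiting value is given by an explicit formula (Theorem 4.2). For the unperturbed rule, almost every $X_0$ succeeds if $\lambda_1<(1+\sqrt2)\lambda_n$, which can always be arranged by adding a multiple of the identity to $N$ (Theorem 5.1). We do not settle the unperturbed case without this shift, nor the explicit formula for repeated eigenvalues.

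Random relaxation of a steepest descent step appears in Raydan and Svaiter [18], and Chen *et al.* [5] use random steps to avoid saddles in coordinate descent. The study of an eigenvalue iteration through its reachable sets follows Helmke and Fuhrmann [7].

Section 2 describes the step (1) in local coordinates. Section 3 proves the convergence theorem, and Section 4 computes the limit. Section 5 treats the deterministic algorithm.

## 2. Geometry of the gradient step

This section sets up coordinates in which Oja's flow is linear, and introduces the sets in which the algorithm can be trapped.

Let $\mathrm{Gr}$ be the manifold of orthogonal projections of rank $p$, and put
$$f(P)=\operatorname{tr}(NP),\qquad B=B(P)=[P,N],\qquad \Phi_\tau(P)=e^{-\tau B}Pe^{\tau B}.$$
Then (1) gives $P_{k+1}=\Phi_{\alpha_k}(P_k)$. The critical points of $f$ are the zeros of $B$, and there are finitely many critical values.

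A point is *reachable* from $P$ if it equals $\Phi_{\tau_m}\circ\dots\circ\Phi_{\tau_1}(P)$ for some $m\ge0$ and some real $\tau_j$. Define
$$\rho(P)=\sup\{f(P')\mid P'\text{ is reachable from }P\}. \tag{3}$$
The time-$t$ map of Oja's flow $\dot P=[P,[P,N]]$ is the limit of the $m$-fold iterates of $\Phi_{t/m}$. Hence a closed set preserved by every $\Phi_\tau$ is preserved by the flow.

Fix a critical point $P_*$. In a suitable orthonormal basis, $P_*=\operatorname{diag}(I_p,0)$ and $N=\operatorname{diag}(N_1,N_2)$, with $N_1=\operatorname{diag}(\mu_j)$ and $N_2=\operatorname{diag}(\nu_i)$. For $z\in\mathbb R^{(n-p)\times p}$ let $P(z)$ be the projection onto the range of $\binom Iz$. This is the *chart at* $P_*$. The operator
$$Hz=N_2z-zN_1$$
multiplies $z_{ij}$ by $\nu_i-\mu_j$. Its eigenvalues are called *weights*, and $z^h$ denotes the component of $z$ of weight $h$. Let $u(z)\in\mathbb R^r$ list the entries of positive weight, and let $H_u$ be the corresponding block of $H$. The point $P_*$ maximises $f$ exactly when $r=0$.

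**LEMMA 2.1.** *In the chart at $P_*$ the following hold.*

(i) *Oja's flow is $\dot z=Hz$. Moreover $B(P(z))=\beta_z(Hz)$, where $\beta_z$ is an injective linear map depending analytically on $z$. In particular, the critical points form $\ker H$, and $f=f(P_*)$ there.*

(ii) *The curve $w(\tau)=\Phi_\tau(z)$ satisfies*
$$w''=2w'(I+w^\top w)^{-1}w^\top w',\qquad w(0)=z,\quad w'(0)=Hz. \tag{4}$$

(iii) *For $\tau$ in any bounded complex disc and $z$ near $0$, the map $\Phi_\tau(z)$ is holomorphic and equals $(I+\tau H)z+O(\|Hz\|^2)$. Its Taylor series in $z$ is*
$$(I+\tau H)z+\tau^2(Hz)z^\top(Hz)+\tfrac13\tau^3(Hz)(Hz)^\top(Hz)+\cdots, \tag{5}$$
*and each term is a multiple of a product $w_0w_1^\top w_2\cdots w_{2m}$ with $w_j\in\{z,\tau Hz\}$.*

**PROOF.** We have $-BP=(I-P)NP$ and $N\binom Iz=\binom IzN_1+\binom0{Hz}$. This gives the velocity $Hz$. It also gives $B=C^\top-C$, where
$$C=(I-P)NP=(I-P)\tbinom0{Hz}(I+z^\top z)^{-1}\tbinom Iz^\top .$$
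Part (i) follows.

Since $PBP=0$ and $B^2$ commutes with $P$, the curve $X(\tau)=e^{-\tau B}X(0)$ has $X^\top X'=0$, and the columns of $X''$ lie in the range of $X$. With $X=\binom IwM$ these conditions read
$$w^\top w'M+(I+w^\top w)M'=0,\qquad w''M+2w'M'=0.$$
Eliminating $M'$ gives (4). For (iii), solve (4) by Picard iteration over unit time, with initial velocity $\tau Hz$. ∎

Let $E_t$ be the spectral projection of $N$ for $(-\infty,t]$, and let $d_t=\#\{j\mid\mu_j\le t\}$. Associate with $P_*$ the sets
$$\Sigma=\{P\mid \dim(\operatorname{ran}P\cap\operatorname{ran}E_t)\ge d_t\text{ for all }t\},$$
$$\Lambda=\{P\mid\text{every point reachable from }P\text{ lies in }\Sigma\}.$$
The set $\Sigma$ is algebraic. Hence $\Lambda$ is the common zero set of a family of analytic functions on $\mathrm{Gr}$. It is closed and is preserved by every $\Phi_\tau$. If $P_*$ is maximal then $\Sigma=\Lambda=\mathrm{Gr}$.

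**LEMMA 2.2.** *One has $f\le f(P_*)$ on $\Sigma$, and hence $\rho\le f(P_*)$ on $\Lambda$. Moreover $P(z)\in\Sigma$ if and only if $u(z)=0$.*

**PROOF.** We have $f(P)=p\lambda_1-\int_{\lambda_n}^{\lambda_1}\operatorname{tr}(PE_t)\,dt$, and $\operatorname{tr}(PE_t)\ge d_t=\operatorname{tr}(P_*E_t)$ on $\Sigma$.

If $\binom Izx\in\operatorname{ran}E_t$, then $x$ is supported on the $d_t$ indices with $\mu_j\le t$. So $P(z)\in\Sigma$ exactly when $z_{ij}=0$ whenever $\mu_j\le t<\nu_i$ for some $t$. ∎

## 3. A relaxed gradient ascent algorithm

In this section the convergence theorem is proved for a class of rules containing (2). A Borel function $a$ on $\mathrm{Gr}$ is an *admissible rule* if it has the following properties.

- **(A1)** $0<a_-\le a\le a_+<\infty$ for some constants $a_\pm$.
- **(A2)** For some $c>0$, $f(\Phi_\tau(P))-f(P)\ge c\tau\|B(P)\|^2$ whenever $0\le\tau\le a(P)$.
- **(A3)** In the chart at each critical point there is a continuous function $a_*$ on $\operatorname{ran}H\setminus\{0\}$, invariant under positive scaling, such that $a(P(z))-a_*(Hz)\to0$ as $z\to0$ with $Hz\neq0$.

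The value at critical points has no effect on (1), and is taken to be $a_-$. Fix $0<\eta<1$. The *relaxed algorithm* is (1) with
$$\alpha_k=\xi_k\,a(P_k),\qquad \xi_k\text{ independent and uniform on }[1-\eta,1]. \tag{6}$$
Given the past, $\alpha_k$ has density at most $1/(\eta a_-)$. In particular $(\alpha_0,\dots,\alpha_{k-1})$ has a density on $\mathbb R^k$.

**LEMMA 3.1.** *The rule (2) is admissible. So is every constant in $(0,2/(\lambda_1-\lambda_n))$.*

**PROOF.** Let $\mathcal B=\{[S,N]\mid S=S^\top\}$. If $B=[S,N]$ and $NB^2=0$, then $(NB)(NB)^\top=0$. Thus $NB=BN=0$, and $\|B\|^2=-\operatorname{tr}(B[S,N])=0$. So (2) is a positive analytic function of $B\in\mathcal B\setminus\{0\}$, homogeneous of degree zero. This gives (A1) and, by Lemma 2.1(i), also (A3).

Take a singular value decomposition $(I-P)NP=\sum\sigma_iw_ix_i^\top$, with at most $p$ terms, and set $\delta_i=x_i^\top Nx_i-w_i^\top Nw_i$. Since $e^{-\tau B}x_i=\cos(\tau\sigma_i)x_i+\sin(\tau\sigma_i)w_i$,
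$$\varphi(\tau):=f(\Phi_\tau(P))=\text{const}+\sum\left(\sigma_i\sin2\tau\sigma_i+\tfrac12\delta_i\cos2\tau\sigma_i\right).$$
Hence $\varphi'(0)=2\sum\sigma_i^2=\|B\|^2$ and $|\varphi''|\le2\sum\sigma_i^2(4\sigma_i^2+\delta_i^2)^{1/2}$. Now
$$4\sigma_i^2+\delta_i^2\le2(\|Nx_i\|^2+\|Nw_i\|^2),\qquad \|NB^2\|^2=\sum\sigma_i^4(\|Nx_i\|^2+\|Nw_i\|^2).$$
By the Cauchy–Schwarz inequality, $|\varphi''|\le2\sqrt{2p}\,\|NB^2\|$. Thus (2) satisfies (A2) with $c=1-1/\sqrt2$.

Finally, $(4\sigma_i^2+\delta_i^2)^{1/2}$ is the difference of the eigenvalues of a $2\times2$ compression of $N$. So $|\varphi''|\le(\lambda_1-\lambda_n)\|B\|^2$, which proves the claim for constants. ∎

**3.1. A linear model near a saddle.** Fix a non-maximal critical point and its chart. The coordinates $u$ need not grow, because the nonlinear terms in (5) can cancel them. We therefore enlarge $u$ to a vector that obeys a homogeneous linear recursion.

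Let $\mathfrak m$ be the maximal ideal of the ring of convergent real power series in $z$. Let $\mathcal I\subset\mathfrak m$ be the ideal generated by the components of all the germs
$$u\circ\Phi_{\tau_m}\circ\dots\circ\Phi_{\tau_1},\qquad m\ge0,\ \tau_j\in\mathbb R. \tag{7}$$
The ring is local and Noetherian, so $\mathcal I/\mathfrak m\mathcal I$ has finite dimension $q$. (See [3] for the commutative algebra used here.)

The classes of $u_1,\dots,u_r$ are independent, since $\mathfrak m\mathcal I\subset\mathfrak m^2$. Complete them to a basis with germs $g_{r+1},\dots,g_q\in\mathcal I$. Replacing $g_i$ by $g_i|_{u=0}$, we may assume that the $g_i$ do not depend on $u$. By Nakayama's lemma the entries of
$$y(z)=(u_1,\dots,u_r,g_{r+1},\dots,g_q)^\top$$
generate $\mathcal I$. They vanish on $\ker H$ near $0$, because the germs (7) do.

Composition with $\Phi_\tau$ preserves $\mathcal I$ and $\mathfrak m$, so a matrix $A(\tau)$ is defined by
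$$y\circ\Phi_\tau\equiv A(\tau)y\pmod{\mathfrak m\mathcal I}.$$
Write $\mathbb R^q=\mathcal U\oplus\mathcal U'$, where $\mathcal U=\mathbb R^r\times0$ and $\mathcal U'=0\times\mathbb R^{q-r}$.

**LEMMA 3.2.** *The matrix $A(\tau)$ is polynomial in $\tau$, with $A(0)=I$, and has the following properties.*

(i) *In some fixed basis all the $A(\tau)$ are triangular, and each diagonal entry is a fixed monomial in the diagonal entries of $I+\tau H$.*

(ii) *$A(\tau)$ preserves $\mathcal U$ and acts there as $I+\tau H_u$. Also $A'(0)=\operatorname{diag}(H_u,L)$, where the eigenvalues of $L$ are real and nonpositive.*

(iii) *No nonzero subspace of $\mathcal U'$ is invariant under all the $A(\tau)$.*

(iv) *For $|\tau|<2a_+$ and $z$ near $0$ there is a holomorphic matrix $A(\tau,z)$, with $A(\tau,0)=A(\tau)$, such that*
$$y(\Phi_\tau(z))=A(\tau,z)\,y(z). \tag{8}$$

**PROOF.** By the Artin–Rees lemma, $\mathcal I\cap\mathfrak m^\ell\subset\mathfrak m\mathcal I$ for some $\ell$. Thus $\mathcal I/\mathfrak m\mathcal I$ is an invariant subquotient of the space of power series modulo $\mathfrak m^\ell$. By (5), composition with $\Phi_\tau$ acts on that space polynomially in $\tau$. The action is triangular in the monomial basis ordered by degree, with diagonal entries as in (i). These properties pass to subquotients.

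For $j\le r$, the entry $A(\tau)_{ij}$ is the coefficient of the linear monomial $u_j$ in $y_i\circ\Phi_\tau$. This gives the first claim in (ii). The matrix $A'(0)$ represents differentiation along $Hz$. That operation sends $u$ to $H_uu$. It also preserves the polynomials independent of $u$, and has nonpositive eigenvalues on them. This gives the second claim.

The first $r$ rows of the products $A(\tau_m)\cdots A(\tau_1)$ are the coordinates of the generators (7). They therefore span all row vectors, which proves (iii).

For (iv), expand $y(\Phi_\tau(z))=\sum_j\tau^jF_j(z)$, where $\|F_j\|\le C(2a_+)^{-j}$ on a fixed polydisc $\Delta$. The entries of $F_j$ lie in $\mathcal I+\mathfrak m^\ell$ for every $\ell$, and hence in $\mathcal I$ by Krull's intersection theorem.

We use Cartan's division theorem with bounds [6, Section II.D]. It provides a polydisc $\Delta'\subset\Delta$ and a constant $C'$ such that every bounded holomorphic $F$ on $\Delta$ whose germ lies in the ideal of the $y_i$ equals $\sum c_iy_i$ on $\Delta'$, with $c_i$ holomorphic and $\sup_{\Delta'}|c_i|\le C'\sup_\Delta|F|$. When $F$ is real on real points, the $c_i$ may be taken so too. Apply this to each $F_j$ and sum over $j$. ∎

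Choose $\gamma$ with $1<\gamma<1+(1-\eta)a_-h$ for every positive weight $h$. The *linear model* is the process
$$\alpha_k=\xi_ka_*(v_k),\qquad v_{k+1}=(I+\alpha_kH)v_k,\qquad y_{k+1}=A(\alpha_k)y_k, \tag{9}$$
with $v_0\in\operatorname{ran}H\setminus\{0\}$ and $y_0\in\mathbb R^q$. Almost surely no $v_k$ vanishes. The rule sees only a product of commuting matrices, whereas $y_k$ also depends on the order of the steps. The next lemma uses this to show that the rule cannot hold $y_k$ down.

**LEMMA 3.3.** *In (9), if $\|y_0\|=1$, then the event that $\|y_k\|\le\gamma^k$ for all $k$ has probability zero.*

**PROOF.** Put $\Gamma(\tau)=(A(\tau),I+\tau H)$, omitting the finitely many $\tau$ for which this pair is not invertible. Let $G_m$ be the real Zariski closure, among invertible pairs, of the set of products $\Gamma(\tau_m)\cdots\Gamma(\tau_1)$. The $G_m$ are irreducible and increasing, so they equal a fixed set $G$ for all large $m$. Fix such an $m$. The set $G$ is closed under multiplication. It is a group, because for $g\in G$ the chain of closed sets $G\supset gG\supset g^2G\supset\cdots$ stabilises.

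A semialgebraic set has the same dimension as its Zariski closure [4, Section 2.8]. So the $m$-fold product map has rank $\dim G$ somewhere, and hence almost everywhere. It follows that the law of $\Gamma(\alpha_{m-1})\cdots\Gamma(\alpha_0)$ is absolutely continuous with respect to Haar measure on $G$.

Write elements of $G$ as $g=(A,D)$. By closure, $D$ is diagonal, $A\mathcal U=\mathcal U$, and Lemma 3.2(i) holds with $D$ in place of $I+\tau H$. Hence the normal subgroup $U=\{g\in G\mid D=I\}$, which we regard as acting on $\mathbb R^q$, is unitriangular, and $G/U$ is commutative. The group $U$ is connected: for $\omega\in U$ the polynomial curve $\exp(t\log\omega)$ lies in $U$ for integer $t$, and so for all $t$.

Let $\mathcal F$ be the space of vectors fixed by $U$. It is $G$-invariant, and on it the $A(\tau)$ commute with one another, and so with $A'(0)$. By Lemma 3.2(ii),
$$\mathcal F=(\mathcal F\cap\mathcal U)\oplus(\mathcal F\cap\mathcal U')$$
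is a spectral decomposition for $A'(0)$. Both summands are therefore invariant under all the $A(\tau)$, and Lemma 3.2(iii) gives $\mathcal F\subset\mathcal U$. A unitriangular group fixes a nonzero vector in every nonzero invariant subspace. Consequently
$$\operatorname{span}(Uy_0)\cap\mathcal U\ne0. \tag{10}$$

For a sequence $\sigma$ in $[(1-\eta)a_-,a_+]$, let $S(\sigma)$ be the subspace of vectors $w$ with $\|A(\sigma_k)\cdots A(\sigma_1)w\|=O(\gamma^k)$. By the choice of $\gamma$, $S(\sigma)\cap\mathcal U=0$.

Given the first $m$ steps, with product $g=(A,D)$, the law $\kappa_D$ of the remaining steps depends only on $D$, because $v_m=Dv_0$. The conditional probability of the event in the lemma is thus at most
$$\psi(g)=\kappa_D\{\sigma\mid Ay_0\in S(\sigma)\}.$$
For fixed $g$ and $\sigma$, (10) shows that $\{\omega\in U\mid A\omega y_0\in S(\sigma)\}$ is a proper analytic subset of the connected group $U$. It is therefore null. Since $g\omega$ and $g$ have the same $D$, Tonelli's theorem gives $\int_U\psi(g\omega)\,d\omega=0$ for every $g$. Integrating against right Haar measure on $G$ gives $\psi=0$ almost everywhere. Absolute continuity completes the proof. ∎

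**3.2. Convergence.** We now return to the relaxed algorithm, and write $z_k$ for the coordinates of $P_k$.

**LEMMA 3.4.** *For each $\varepsilon>0$ there are an integer $T$ and a neighbourhood of $0$ such that, for every $z_0$ in it with $y(z_0)\ne0$,*
$$\Pr\left(\|y(z_k)\|\le\gamma^k\|y(z_0)\|\text{ for }1\le k\le T\right)\le\varepsilon .$$

**PROOF.** Otherwise there are initial points $z_0^{(T)}\to0$ violating the bound for $T=1,2,\dots$, chosen so small that $y$ is defined at their first $T$ iterates. Since $y$ vanishes on $\ker H$, we have $Hz_0^{(T)}\ne0$. Pass to a subsequence along which the directions of $Hz_0^{(T)}$ and $y(z_0^{(T)})$ converge to unit vectors $v_0$ and $y_0$.

Drive all these processes and (9) by the same $\xi_k$. By (A3), Lemma 2.1(iii) and (8), induction on $k$ shows that almost surely
$$\frac{Hz^{(T)}_k}{\|Hz^{(T)}_0\|}\to v_k,\qquad \alpha_k^{(T)}\to\alpha_k,\qquad \frac{y(z_k^{(T)})}{\|y(z_0^{(T)})\|}\to y_k .$$
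By the reverse Fatou lemma the event of Lemma 3.3 has probability at least $\varepsilon$, a contradiction. ∎

**LEMMA 3.5.** *Each critical point has an open neighbourhood $\mathcal O$ in its chart such that, from every initial point of $\mathcal O\setminus\Lambda$, the relaxed algorithm almost surely leaves $\mathcal O$.*

**PROOF.** For a maximal point there is nothing to prove, so consider a non-maximal one. Suppose that $z$ is small and $y(z)=0$. By (8) and Lemma 2.2, $\Phi_{\tau_m}\circ\dots\circ\Phi_{\tau_1}(P(z))\in\Sigma$ for small $\tau_j$. By analyticity this holds for all $\tau_j$, so $P(z)\in\Lambda$. We may therefore assume $y(z_0)\ne0$.

Choose a circle about $0$, of radius between $a_+$ and $2a_+$, on which $\det A(\tau)\neq0$. For small $z$, Rouché's theorem and the minimum modulus principle give
$$|\det A(\tau,z)|\ge c\prod_{i=1}^d|\tau-\tau_i(z)|\qquad(|\tau|\le a_+).$$
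Here $\tau_i(z)$ are the zeros inside the circle, and $c>0$ and $d$ do not depend on $z$.

Put $\ell_k=\log\|y(z_k)\|-k\log\gamma$. The steps have bounded conditional densities. So, as long as $z_0,\dots,z_k$ lie in a small fixed neighbourhood, (8) shows that $\ell_{k+1}$ is almost surely finite and that
$$\mathbb E\left[\left((\ell_k-\ell_{k+1})^+\right)^2\,\middle|\,z_0,\dots,z_k\right]\le C_1^2$$
for a constant $C_1$. Choose $\varepsilon$ with $C_1\sqrt\varepsilon<\log\gamma$. Then take $T$ and a smaller neighbourhood $\mathcal O$ from Lemma 3.4.

The rest is a counting argument in the manner of Pliss [16]. Let $S_k$ be the event that $z_0,\dots,z_k\in\mathcal O$, and let $S=\bigcap S_k$. Let $Q_k\subset S_k$ be the event that also $\ell_{k+j}\le\ell_k$ for $1\le j\le T$.

On $S$ we have $\ell_k\le C-k\log\gamma$, so $M_k=\max_{j\ge k}\ell_j$ exists. The difference $M_k-M_{k+1}$ is at most $(\ell_k-\ell_{k+1})^+$, and it vanishes unless $Q_k$ occurs. Summing over $k<m$ gives
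$$\mathbf 1_S\,(m\log\gamma+\ell_0-C)\le\sum_{k<m}\mathbf 1_{Q_k}(\ell_k-\ell_{k+1})^+ .$$
By Lemma 3.4 and the conditional Cauchy–Schwarz inequality, the $k$th summand has expectation at most $C_1\sqrt\varepsilon\,\Pr(S_k)$. Take expectations, divide by $m$ and let $m\to\infty$. This yields $\Pr(S)\log\gamma\le C_1\sqrt\varepsilon\,\Pr(S)$, so $\Pr(S)=0$. ∎

**THEOREM 3.6.** *Let $a$ be the rule (2), or any admissible rule, and let $0<\eta<1$. For every $X_0\in\mathrm{St}(p,n)$, the algorithm (1), (6) has the following properties.*

(i) *$X_k$ converges at a linear rate to a single critical point $X_\infty$. This holds for every outcome, and also for $\eta=0$.*

(ii) *Almost surely $R_N(X_\infty)=\rho(P_0)$.*

(iii) *Either $X_\infty$ almost surely spans a maximal $p$-eigenspace, or no sequence of real time-steps makes (1) approach such an eigenspace. Which case occurs does not depend on $a$ or $\eta$.*

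(iv) *The first case occurs whenever $\det(V^\top X_0)\neq0$ for some $V\in\mathrm{St}(p,n)$ spanning a maximal $p$-eigenspace.*

**PROOF.** Part (i) is the standard Łojasiewicz argument [1, 11]. By (A1) and (A2), $\sum\|B(P_k)\|^2<\infty$, so $f(P_k)$ increases to a critical value $f_\infty$. In any chart, $f-f(P_*)$ vanishes to second order on $\ker H$. Hence $|f-f(P_*)|\le C\|B\|^2$ near $P_*$. By compactness of the critical set, $e_k=f_\infty-f(P_k)$ satisfies
$$e_k\le C\|B(P_k)\|^2\le C'(e_k-e_{k+1})$$
for large $k$. Thus $e_k$ and $\|B(P_k)\|$ decay geometrically, and so does $\|X_{k+1}-X_k\|\le a_+\|B(P_k)\|$.

For (ii), cover the critical set by finitely many neighbourhoods from Lemma 3.5. The limit $P_\infty$ lies in one of them, with centre $P_*$ say, and $f(P_\infty)=f(P_*)$. The iterates eventually stay in this neighbourhood. By Lemma 3.5 and the Markov property, they almost surely lie eventually in the corresponding set $\Lambda$.

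If $P_0$ is outside one of these finitely many sets $\Lambda$, choose an analytic function that vanishes on $\Lambda$ but not at $P_0$. Its value at $\Phi_{\tau_k}\circ\dots\circ\Phi_{\tau_1}(P_0)$ is analytic in $\tau\in\mathbb R^k$ and nonzero at $\tau=0$. The steps have a joint density, so almost surely no $P_k$ lies in that set.

Almost surely, then, $P_0$ belongs to the set $\Lambda$ of $P_*$. By Lemma 2.2,
$$\rho(P_0)\le f(P_*)=f(P_\infty)\le\rho(P_0).$$
This proves (ii), and (iii) follows from the definition (3).

In (iv), $P_0$ lies in the chart at $VV^\top$, where no weight is positive. Oja's flow $e^{tH}z$ then converges to a point of $\ker H$, which is a maximiser. The flow stays in the closure of the reachable set, so $\rho(P_0)=\lambda_1+\dots+\lambda_p$. ∎

## 4. Computing the limit

In this section the eigenvalues of $N$ are distinct, so no weight is zero. The sets $\Lambda$ are described first, and a formula for $\rho$ is then deduced. Write
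$$\{x,y,w\}=xy^\top w+wy^\top x .$$

**LEMMA 4.1.** *In the chart at any critical point, $W=\{z\mid P(z)\in\Lambda\}$ is a finite union of $H$-invariant linear subspaces, each closed under $\{\cdot,\cdot,\cdot\}$.*

**PROOF.** The set $W$ is a common zero set of analytic functions. It is preserved by $e^{tH}$, and by $\Phi_\tau$ whenever the image lies in the chart. By Lemma 2.2 its points have only negative weights. We shall use the fact that a product
$$z^{h_0}(z^{h_1})^\top z^{h_2}\cdots z^{h_{2m}} \tag{11}$$
is zero or has weight $h_0-h_1+h_2-\dots+h_{2m}$.

*Step 1: the components of $z\in W$ can be scaled independently.* In the expansion (5) of $e^{-tH}\Phi_\tau(e^{tH}z)$, the term (11) acquires the factor $e^{2t(h_1+h_3+\cdots)}$. For $m\geq1$ this tends to zero as $t\to\infty$. A Taylor remainder of high enough order also tends to zero, since $e^{tH}z$ decays exponentially. Hence $(I+\tau H)z\in W$.

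If there are $d$ distinct weights, the vectors $\big(\prod_{j=1}^d(1+\tau_jh)\big)_h$ cover an open subset of $\mathbb R^d$, by polynomial interpolation. By analyticity, $\sum_ht_hz^h\in W$ for all real $t_h$.

*Step 2: one component $x=z^h$ can be replaced by $x+sxx^\top x$, for any real $s$.* Fix $b\in\mathbb R$ and define $\tau$ by $1+\tau h=b\varepsilon^2$. Apply $\Phi_\tau$ to the point $\varepsilon x+\varepsilon^4(z-x)$ of $W$. Products (11) involving only $x$ have weight $h$. So by (5) the image has components
$$\varepsilon^3\left(bx+\tfrac23xx^\top x\right)+O(\varepsilon^5)\quad\text{in weight }h,$$
$$\varepsilon^4(1-h'/h)z^{h'}+O(\varepsilon^6)\quad\text{in weight }h'\ne h .$$
Rescale the components by Step 1, and let $\varepsilon\to0$.

*Step 3: $W$ is a finite union of subspaces.* Each row and each column contains at most one position of weight $h$, because the eigenvalues are distinct. Thus $xx^\top x$ is the entrywise cube of $x$. Group the nonzero entries of $z^h$ by absolute value, to write $z^h=\sum_{i=1}^lc_ie_i$. Here the $c_i$ are positive and distinct, and the $e_i$ have disjoint supports and entries $0,\pm1$.

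Consider the analytic functions on $\mathbb R^l$ that vanish on
$$\Big\{t\ \Big|\ z-z^h+\sum t_ie_i\in W\Big\}.$$
By Step 2 this ideal is preserved by the substitution $t_i\mapsto t_i+st_i^3$. Put $D_j=\sum_it_i^j\,\partial/\partial t_i$. The coefficients of $s$ and $s^2$ in the substitution are $D_3$ and $\frac12(D_3^2-3D_5)$. Since $[D_3,D_j]=(j-3)D_{j+2}$, the ideal is preserved by $D_3,D_5,D_7,\dots$.

These vector fields span $\mathbb R^l$ at $c$, by the Vandermonde determinant. If the ideal were nonzero, one of them would lower its minimal order of vanishing at $c$. So the ideal is zero, and $z^h$ can be replaced by any element of $\operatorname{span}(e_i)$.

Treating each weight in turn places $z$ in an $H$-invariant subspace of $W$ spanned by matrices with entries $0,\pm1$. There are finitely many such subspaces.

*Step 4: a maximal one, $J$, is closed under the triple product.* For $z$ in a dense subset of $J$, the sets $W$ and $J$ coincide near $z$, so $\Phi_\tau(z)\in J$ for small $\tau$. By (4) and continuity, $(Hz)(I+z^\top z)^{-1}z^\top(Hz)\in J$ for all $z\in J$. Its cubic part $(Hz)z^\top(Hz)$ therefore lies in $J$.

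Substitute $\sum t_hz^h$ for $z$, project onto one weight $g$, and take the coefficient of $t_{h_0}t_{h_1}t_{h_2}$. The middle factor of any contributing product has weight $(h_0+h_1+h_2-g)/2$, so it is determined. Hence $\{z^{h_0},z^{h_1},z^{h_2}\}\in J$ for all $z\in J$ and all weights.

If $x$ and $y$ have equal weight, then $xy^\top$ and $y^\top x$ are diagonal. The triple product is thus symmetric in any two arguments of equal weight. Polarisation now gives $\{J,J,J\}\subset J$. ∎

Let $\mathfrak g$ be the matrix Lie algebra generated by $N$ and $P_0=X_0X_0^\top$, and let $\mathfrak k$ consist of its skew-symmetric elements. Let $K$ be the smallest closed subgroup of $SO(n)$ containing $\exp\mathfrak k$.

**THEOREM 4.2.** *Let $N$ have distinct eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_n$. For every $X_0=(x_1,\dots,x_p)\in\mathrm{St}(p,n)$, the relaxed algorithm has the following properties.*

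(i) *Almost surely*
$$R_N(X_\infty)=\max_{\Theta\in K}R_N(\Theta X_0).$$

(ii) *It converges almost surely to the maximal $p$-eigenspace if and only if the smallest $\mathfrak k$-invariant subspace of $\bigwedge^p\mathbb R^n$ containing $x_1\wedge\dots\wedge x_p$ is not orthogonal to $v_1\wedge\dots\wedge v_p$.*

**PROOF.** The orbit $\mathcal M=\{\Theta P_0\Theta^\top\mid\Theta\in K\}$ lies in $\mathfrak g$, so $B(P)\in\mathfrak k$ on it. It is therefore preserved by every $\Phi_\tau$, and $\rho(P_0)\le\max_{\mathcal M}f$.

For the converse we use the proof of Theorem 3.6. It provides a critical point $P_*$ with $f(P_*)=\rho(P_0)$, an index $k$, and a subspace $J$ from Lemma 4.1, such that $P_k\in P(J)$ with positive probability.

Following the Tits–Kantor–Koecher construction [9], let $\mathfrak h$ be the space of matrices
$$\begin{pmatrix}A&y^\top\\ x&D\end{pmatrix},\qquad x,y\in J,$$
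for which both $z\mapsto Dz-zA$ and $z\mapsto D^\top z-zA^\top$ preserve $J$. The bracket of the two off-diagonal blocks is $\operatorname{diag}(-y^\top x,xy^\top)$, which acts as $\{x,y,\cdot\}$. It follows that $\mathfrak h$ is a Lie algebra. It contains $N$ and $P_*$. Its action on subspaces is given in the chart by the vector fields
$$\dot z=x+Dz-zA-zy^\top z, \tag{12}$$
and these are tangent to $J$.

For $z\in J$, let $x$ be obtained by applying $\arctan$ to the singular values of $z$. Then $x$ is a linear combination of the matrices $z(z^\top z)^j$, so $x\in J$. With $\Omega=\left(\begin{smallmatrix}0&-x^\top\\x&0\end{smallmatrix}\right)\in\mathfrak h$ we get $P(z)=e^\Omega P_*e^{-\Omega}\in\mathfrak h$.

Hence $\Phi_{\tau_k}\circ\dots\circ\Phi_{\tau_1}(P_0)\in\mathfrak h$ for a set of $\tau\in\mathbb R^k$ of positive measure. By analyticity this holds at $\tau=0$. Thus $P_0\in\mathfrak h$, and $\mathfrak g\subset\mathfrak h$.

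Now fix a point of $P(J)$ reachable from $P_0$; it lies in $\mathcal M$. By (12), its conjugate by $e^{\Omega_m}\cdots e^{\Omega_1}$ lies in $P(J)\subset\Sigma$ for all small $\Omega_j\in\mathfrak k$. By analyticity the conjugate lies in $\Sigma$ for all $\Omega_j\in\mathfrak k$. So $\mathcal M\subset\Sigma$, and Lemma 2.2 gives $\max_{\mathcal M}f\le f(P_*)=\rho(P_0)$. Part (i) follows from Theorem 3.6.

Put $V=(v_1,\dots,v_p)$. The condition in (ii) says that $\det(V^\top\Theta X_0)\ne0$ for some $\Theta\in K$. This holds if $VV^\top\in\mathcal M$. Conversely, if it holds, Oja's flow from $\Theta P_0\Theta^\top$ stays in $\mathcal M$ and converges to $VV^\top$. Thus (ii) follows from (i). ∎

**REMARK 4.3.** If $\mathfrak g\supset\mathfrak{sl}_n$, the algorithm succeeds even when $V^\top X_0$ is singular, in which case Oja's flow fails. On the other hand, failure need not come from a common invariant subspace of $N$ and $P_0$.

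To see this, let $\pi$ be the representation of $\mathfrak{gl}_4$ on $\bigwedge^2\mathbb R^4$. Put $M=\operatorname{diag}(4,3,2,0)$ and $x=\frac12(1,1,1,1)^\top$. Then $N=\pi(M)$ has eigenvalues $7,6,5,4,3,2$, and $P_0=\pi(xx^\top)$ is a projection of rank $3$. Splitting $xx^\top$ into eigenvectors of $\operatorname{ad}M$ and taking brackets shows that $\mathfrak g=\pi(\mathfrak{gl}_4)$, which acts irreducibly. Nevertheless
$$\rho(P_0)=\max_{\|w\|=1}\left(2w^\top Mw+\operatorname{tr}M\right)=17<18=\lambda_1+\lambda_2+\lambda_3 .$$

## 5. Comparison with the deterministic algorithm

This section concerns the algorithm of [12] with no random factor. Although (2) need not be continuous at a critical point, it becomes analytic in polar coordinates. The argument of [10] can then be applied, provided that every orbit has a limiting direction.

**THEOREM 5.1.** *Let $\alpha_k=a(P_k)$ be given by (2). Let $\mathcal E$ be the set of $X_0$ from which (1) does not converge to a basis of a maximal $p$-eigenspace.*

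(i) *If $\lambda_1<(1+\sqrt2)\lambda_n$, then $\mathcal E$ is closed and has measure zero.*

(ii) *If $\lambda_p>\lambda_{p+1}$, then $\mathcal E$ has topological dimension at least $\dim\mathrm{St}(p,n)-1$.*

**PROOF.** The iteration is continuous, because $a$ is bounded and is continuous where $B\ne0$. An orbit succeeds exactly when it rises above the second largest critical value. Hence $\mathcal E$ is closed.

In (i) we have $\lambda_n>0$. Since $B$ has rank at most $2p$, $\|NB^2\|\ge\lambda_n\|B\|^2/\sqrt{2p}$. Therefore
$$a\le\frac1{\sqrt2\,\lambda_n}<\frac1{\lambda_1-\lambda_n},$$
and all the numbers $1+\alpha_kh$ exceed a positive constant.

In the chart at a critical point write $z=c+s\theta$, with $c\in\ker H$ and $\theta$ a unit vector in $\operatorname{ran}H$. By Lemma 2.1(i), $B/s$ is analytic and nonzero, even at $s=0$. So $a$ is analytic in $(c,s,\theta)$. By Lemma 2.1(iii), the map $F(P)=\Phi_{a(P)}(P)$ has the form
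$$c+s\theta\ \longmapsto\ c+s(I+aH)\theta+O(s^2), \tag{13}$$
and it lifts to an analytic map of $(c,s,\theta)$ for small $c$ and $s$.

Every point $(c,0,\theta)$ with $H\theta=h\theta$ is fixed by the lift. There the variation of $a$ contributes only along $\theta$, and is removed by normalisation. The derivative is thus block triangular. Its eigenvalues are $1$ on $\ker H$, $1+ah$ in the variable $s$, and $(1+ah')/(1+ah)$ for the weights $h'$ on $\operatorname{ran}H\cap\theta^\perp$. None is zero, and one exceeds $1$ if the critical point is not maximal.

Consider an orbit converging to a critical point without reaching the critical set. By Theorem 3.6(i), $\sum s_k<\infty$. Let $h$ be the largest weight for which $\theta_k^h\not\to0$. Let $\zeta_k$ be the norm of the part of $\theta_k$ with weights below $h$, divided by $\|\theta_k^h\|$. Choose $M>0$ with $\zeta_k\le M$ infinitely often.

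For large $k$, the inequality $\zeta_k\le M$ bounds $\|\theta_k^h\|$ from below. Then (13) gives $\zeta_{k+1}\le\kappa\zeta_k+Cs_k$, with constants $\kappa<1$ and $C$. Hence $\zeta_k$ eventually stays below $M$ and tends to $0$, so $\|\theta_k^h\|\to1$. By (13), the direction of $\theta_k^h$ changes by $O(s_k)$ at each step. Thus $\theta_k$ converges to an eigenvector of $H$.

By the centre-stable manifold theorem [19, Theorem III.7], a fixed point of a local diffeomorphism with an eigenvalue of modulus greater than one has a neighbourhood in which only a null set of points remain for ever. Countably many such neighbourhoods cover the above fixed points over the non-maximal critical points. Every failing orbit therefore enters one fixed null set, in which we include the critical set.

It remains to show that preimages of null sets under $F$ are null. Each connected component of the non-critical set has a critical boundary point. In the chart there, it contains a component of the complement of $\ker H$, and hence a ray $s\theta$ with $\theta$ an eigenvector. The Jacobian of $F$ is nonzero on this ray for small $s>0$. By analyticity it is nonzero almost everywhere, as required. Since $X\mapsto XX^\top$ is a submersion, (i) follows.

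For (ii), let $V\in\mathrm{St}(p,n)$ span the maximal eigenspace, and divide the successful initial conditions according to the sign of $\det(V^\top X_\infty)$. Once $R_N(X_k)$ is close enough to its maximum, $|\det(V^\top X_k)|$ stays near $1$ and the steps are small, so the sign no longer changes. Both classes are therefore open, and both are nonempty. Thus $\mathcal E$ separates the connected manifold $\mathrm{St}(p,n)$. A subset that separates a connected $d$-manifold has dimension at least $d-1$ [8, Chapter IV]. ∎
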